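# Polynomial-Time Mixture of Experts Learning via Dense Competition: Bounded Linear Experts, Common Variance, Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competition mechanism of Nguyen et al. (2025), each expert of a mixture is weighted by its own response instead of by a router. Its known guarantees concern the maximum likelihood estimator in fixed dimension and give no efficient algorithm. We prove that competition has a computational advantage over softmax routing. We study their dense Gaussian model with scalar linear experts, under standard Gaussian inputs in $\mathbb R^d$. Slopes, intercepts, variances and inverse variances are bounded by a constant. If the experts share an unknown variance, the conditional density can be learned to total variation error $\epsilon$ with $(d/\epsilon)^{O(1)}$ samples and time. The bound does not depend on the number of experts and needs no separation or linear independence. With unequal variances, the cost is $d^{O(1)}(1/\epsilon)^{O(\log(1/\epsilon))}$. The output is a conditional density, not a list of experts. In contrast, under the same inputs and bounds, learning $N$ softmax-routed experts to a small accuracy depending only on $N$ requires statistical queries of tolerance $d^{-\Omega(N)}$, or $\exp(\Omega(\sqrt d))$ queries.

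## 1 Introduction

A mixture of experts (MoE) combines several predictors with input-dependent weights [3]. These weights usually come from a router, a linear map followed by a softmax [4]. Nguyen et al. [1], building on Pham et al. [2], argue that such models are hard to train because the router is detached from what the experts compute. They propose *competition*, which scores each expert by its own output. For a Gaussian MoE with a dense competition gate, they report expert estimation rates of order $n^{-1/2}$ and $n^{-1/4}$, up to logarithms. They compare these with the slower over-specified rates known for softmax routing [5].

These rates leave open whether competition is easier to *train*. They fix the dimension and the true experts, and they presuppose a global maximizer of a nonconvex likelihood. Existing efficient algorithms for input-dependent gates rely on independence, orthogonality or separation [7, 8, 9]. Polynomial-time density estimation without such conditions is known when the weights are constant [11, 12].

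This work answers the computational question for the model in which [1] compares the two gates, namely dense Gaussian mixtures of linear experts. Throughout, we assume standard Gaussian inputs, bounded parameters, and variances bounded away from zero.

We make three contributions. First, for a common variance, we learn the conditional density in time $(d/\epsilon)^{O(1)}$, whatever the number and arrangement of the experts. To our knowledge, no such bound was known for an MoE with an input-dependent gate. Second, for unequal variances, we obtain a bound that is polynomial in $d$ and quasi-polynomial in $1/\epsilon$. Lastly, we show that no statistical query algorithm attains either bound for softmax routing. Any other algorithm that did so would learn noisy sparse parities far faster than is known to be possible.

## 2 Learning via Competition

Section 2.1 recalls the two gates, Section 2.2 explains the main obstacle, and Section 2.3 outlines the algorithm.

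### 2.1 Background

An expert has parameter $\theta=(a,b,\nu)$, mean $g=g(x,\theta)=a^\top x+b$ and variance $\nu$. Let $f(\cdot\mid\mu,\nu)$ be the Gaussian density. The gate analyzed in [1] is the softmax of the softplus responses, so an expert's weight is proportional to $1+e^g$. For a probability measure $G$ on experts, define
$$
p_G(y\mid x)=\frac1{Z(x)}\int(1+e^{g})f(y\mid g,\nu)\,dG,\qquad Z(x)=\int(1+e^{g})\,dG. \tag{1}
$$
When $G$ is uniform on $N$ points, (1) is the linear-expert model of [1]. We allow any $G$.

For comparison, let $\mathcal S_N$ be the class of softmax-routed densities
$$
p(y\mid x)=\sum_{i=1}^N\frac{e^{\beta_i^\top x+\beta_{0i}}}{\sum_j e^{\beta_j^\top x+\beta_{0j}}}\,f(y\mid a_i^\top x+b_i,1),\qquad \|\beta_i\|,|\beta_{0i}|,\|a_i\|,|b_i|\le1 .
$$

### 2.2 Sketching the Experts

As a function of $x$, the numerator of (1) is well approximated by a polynomial of degree $O(\log(1/\epsilon))$. Using all such polynomials would cost $d^{O(\log(1/\epsilon))}$. However, the coefficients have the special form $\int c(\theta)a^{\otimes k}dG$, so we look for small subspaces that nearly contain them.

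Orthogonal projections $\Pi_k$ on $(\mathbb R^d)^{\otimes k}$, for $0\le k\le K$, form a **$(K,\eta)$-sketch** of $G$ if
$$
\Big\|(I-\Pi_k)\int c(\theta)\,a^{\otimes k}\,dG\Big\|\le\eta\qquad\text{for all }k\le K\text{ and all measurable }c\text{ with }|c|\le1 .
$$
Natural candidates are the top eigenspaces of
$$
M_k=\int(aa^\top)^{\otimes k}\,dG .
$$
For constant weights, these matrices have unbiased estimators, and their eigenspaces can be found one order at a time [10, 11]. Under competition, every conditional moment is divided by the unknown function $Z$. Differentiating $1/Z$ adds signed products of moments, which can cancel $M_k$. Thus the known approach needs $Z$ to find the subspaces, and needs the subspaces to learn $Z$.

### 2.3 The Algorithm

We break this circle in four stages.

1. **Sketch low orders without knowing $Z$.** We dominate the signed terms by tensor products of lower-order bounds. This reaches order $K$ at a cost exponential in $K^2$, which is polynomial for $K=O(\sqrt{\log(1/\epsilon)})$.
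2. **Replace the gate by a polynomial.** The function $1+e^g$ has complex zeros, so no weighting of $Y$ cancels it exactly. We cancel, to high accuracy, all but $O(\sqrt{\log(1/\epsilon)})$ of its factors. This gives access to $Z^\circ/Z$ for a polynomial $Z^\circ$ whose degree is within reach of Stage 1.
3. **Bootstrap to high orders.** A regression turns the space containing $Z^\circ$ into a space that approximately contains $Z$. A spectral step then improves the features, halving the error without accumulating dimension.
4. **Fit the density** on the resulting features by a stochastic iteration.

Stages 2 and 3 need a common variance. For unequal variances, we run Stage 1 up to order $O(\log(1/\epsilon))$ and go directly to Stage 4.

## 3 Computational Guarantee of the Competition Mechanism

**Problem setting.** Fix $B\ge1$, and let $G_*$ be any probability measure on
$$
\Theta=\{(a,b,\nu):\ \|a\|\le B,\ |b|\le B,\ 1/B\le\nu\le B\}.
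$$
We observe i.i.d. pairs with $X\sim\mathcal N(0,I_d)$ and $Y\sim p_{G_*}(\cdot\mid X)$. The *error* of an estimate $\widehat p$ of $p$ is $\mathbb E_X[V(\widehat p(\cdot\mid X),p(\cdot\mid X))]$, where $V$ is the total variation distance.

The *cost* of an algorithm bounds both its sample size and its running time. Time is measured in real arithmetic, with elementary functions, standard random variables and exact polynomial-time eigendecomposition. Constants denoted by $C$ depend only on $B$.

**Proposition 3.1.** *For $K\ge1$ and $\eta\in(0,1/2)$, a $(K,\eta)$-sketch of $G_*$ can be computed with probability at least $0.99$ at cost $(de^{K^2}/\eta)^C$.*

**Proposition 3.2.** *If all experts have the same known variance, the cost in Proposition 3.1 can be reduced to $(de^{K}/\eta)^C$.*

The sketches are stored in the compressed form described in Appendix A. Appendices B.1 and B.2 prove the propositions, and Appendix B.3 deduces our main result.

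**Theorem 3.3.** *In the setting above, let $\epsilon\in(0,1/2)$. With probability at least $2/3$, one can compute a conditional density $\widehat p$ such that*
$$
\mathbb E_X[V(\widehat p(\cdot\mid X),p_{G_*}(\cdot\mid X))]\le\epsilon
$$
*at cost*

*(a) $(d/\epsilon)^C$, if all experts have the same, unknown, variance;*

*(b) $d^C(1/\epsilon)^{C\log(1/\epsilon)}$, for arbitrary $G_*$ on $\Theta$.*

*The density $\widehat p(\cdot\mid x)$ can be evaluated and sampled within the same bounds.*

**Softmax routing.** A statistical query algorithm [15] submits functions $\varphi$ with $|\varphi|\le1$ and receives $\mathbb E\varphi(X,Y)$ up to an adversarial error $\tau$, called the tolerance. Obtaining that accuracy by averaging takes about $\tau^{-2}$ samples.

In the noisy $k$-sparse parity problem, one observes uniform $z\in\{\pm1\}^d$ with label $\prod_{i\in S}z_i$, flipped with probability $1/4$. The goal is to find the $k$-element set $S$. The best known running times are $d^{\Omega(k)}$; see [17].

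**Theorem 3.4.** *Let $X\sim\mathcal N(0,I_d)$.*

*(a) For every even $N\ge4$ there is $\epsilon_N>0$ such that the following holds for all large $d$. Any statistical query algorithm that learns $\mathcal S_N$ to error $\epsilon_N$ with probability $2/3$, using tolerance at least $2d^{-N/16}$, makes at least $e^{\sqrt d/30}$ queries. The same holds for Top-1 competition, which uses only the expert with the largest $g$, among $N$ experts with $\|a_i\|\le1$, $b_i=0$ and $\nu_i\in\{1,2\}$.*

*(b) Suppose that, for one exponent $c$ and all $N$ and $\epsilon$, the class $\mathcal S_N$ can be learned in the sense of Theorem 3.3 at cost $O_{N,\epsilon}(d^c)$. Then, for every $k$, noisy $k$-sparse parities can be learned in time $O_k(d^{c+1}\log d)$.*

The proof is in Appendix B.4. We draw three conclusions.

*(i) The advantage of competition.* Take $B=1$. A competition model with $N$ equally weighted experts belongs to $\mathcal S_{2N}$: list each expert twice, with logits $0$ and $g$. On this subclass the exponent of $d$ is an absolute constant. On the whole class it grows at least linearly with $N$ for statistical query algorithms. In this worst-case sense, detaching the router from the experts does make training harder, as [1] argues.

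*(ii) Degenerate experts.* Theorem 3.3 allows duplicated, nearly duplicated and linearly dependent experts, even infinitely many. This is why its target is the conditional density. The hard softmax instances consist of copies of only two experts, so all their difficulty lies in the router.

*(iii) The dense gate matters.* By Theorem 3.4(a), Theorem 3.3(b) has no statistical query analogue for Top-1 competition.

## 4 Related Work

### 4.1 Mixture of Experts

Likelihood rates have been studied for softmax gates [5], competition gates [1, 2] and sparse routers [6]. They do not address computation. On the algorithmic side, Makkuva et al. [7] recover linearly independent experts when the router is orthogonal to them. Liao and Kyrillidis [8] analyze gradient flow for an orthonormal teacher. Candocia et al. [9] prove global convergence of population gradient EM when the inputs form well-separated clusters. These works study practical procedures under structural conditions. Our algorithm is less practical, but needs none of those conditions.

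### 4.2 Algorithms for Latent Variable Models

The closest algorithm is that of Diakonikolas and Kane [11], which extends work of Liu and Li [10]. It learns mixtures of $N$ linear regressions, with slopes in the unit ball and noise variance $\sigma^2$, at cost $\mathrm{poly}(d,N)(1/\epsilon)^{O(\sigma^{-2})}$; see also the recent [12]. We take from [10, 11] the idea of growing implicit subspaces one tensor order at a time. Their unbiased moment estimators are unavailable for (1), and Stages 1–3 replace them.

Self-selection regression is also related. There, the goal is to recover separated regressors from the maximum of their noisy outputs [13], and Zhou [14] recently gave a polynomial-time algorithm.

Three further ingredients have earlier sources. Representing a reciprocal product by a sum of Laplace variables belongs to the theory of Pólya frequency functions [18]. Stage 4 uses a perceptron-type potential argument, as in [19]. Theorem 3.4(a) adapts the alternating planar construction of Diakonikolas, Kane, Kontonis and Zarifis [16].

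## 5 Conclusion

For bounded linear experts with a common variance and Gaussian inputs, dense competition can be learned in polynomial time for any number of experts. Under the same conditions, softmax routing has a superpolynomial statistical query lower bound.

The exponent $C$ is large, and we make no claim about gradient training. We leave open fully polynomial time for unequal variances, as well as nonlinear experts, vector outputs and non-Gaussian inputs.

---

# Supplement

## A Notation and Standard Tools

We write $G=G_*$. For functions, $\|\cdot\|_r$ is the $L^r$ norm. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(q)}$ are the operator, Frobenius and Schatten-$q$ norms. A tensor of order $2k$ is viewed as a matrix on $(\mathbb R^d)^{\otimes k}$.

**Hermite expansions** [20]. Let $H_k(x)=\mathbb E_z(x+\mathrm iz)^{\otimes k}/\sqrt{k!}$, where $z\sim\mathcal N(0,I_d)$. Every $h\in L^2$ has the orthogonal expansion
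$$
h=\sum_k\langle h_{[k]},H_k\rangle,\qquad h_{[k]}=\mathbb E[hH_k],\qquad \|h\|_2^2=\sum_k\|h_{[k]}\|^2 .
$$
We write $h_{\le l}$ for its truncation at degree $l$. For the smooth functions used below,
$$
h_{[k]}=\mathbb E\nabla^kh/\sqrt{k!},\qquad \|h-h_{\le l}\|_2^2\le\mathbb E\|\nabla h\|^2/l .
$$
For any tensor $u$, we have $\|\langle u,H_k\rangle\|_2\le\|u\|$. A polynomial $h$ of degree at most $k$ satisfies $\|\partial_vh\|_2\le\sqrt k\|h\|_2$ for unit $v$. For $r\ge2$, it also satisfies the hypercontractive bound $\|h\|_r\le(r-1)^{k/2}\|h\|_2$.

The *feature map* $\phi$ of projections $(\Pi_k)$ lists the functions $\langle u,H_k\rangle$, with $u$ running over an orthonormal basis of the range of each $\Pi_k$. Thus $\mathbb E\phi\phi^\top\preceq I$.

**Exponential moments.** Since $Z\ge1$, both $\mathbb Ee^{\lambda g(X,\theta)}$ and $\mathbb Ee^{\lambda Y}$ are at most $e^{C(1+\lambda^2)}$ for all real $\lambda$.

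**Storage.** Basis tensors are stored as tensor trains [21], that is, $u_{i_1\dots i_k}=A_1(i_1)\cdots A_k(i_k)$. The *width* is the largest dimension of these matrices. Inner products of tensor trains, including products with $v^{\otimes k}$, take time polynomial in $k$, $d$ and the widths. The tensor product of two trains, with their slots interleaved in any way, is a train whose width is at most the product of the widths. If $\mathcal V_j\subset\mathcal V_{j-1}\otimes\mathbb R^d$ for all $j$, then every element of $\mathcal V_{k-1}\otimes\mathbb R^d$ has width at most $\max_{j<k}\dim\mathcal V_j$.

**Estimation.** The variable $\operatorname{Re}\langle u,(X+\mathrm iz)^{\otimes k}\rangle/\sqrt{k!}$ is computable and has conditional mean $\langle u,H_k(X)\rangle$. Its $L^2$ norm is at most $2^{k/2}\|u\|$, and hypercontractivity bounds its higher moments.

Using an independent $z$ for each factor, every expectation estimated below is the mean of a computable variable with polynomial variance. Here "polynomial" means within the stated cost. We use fresh samples at each step. By Chebyshev's inequality and a union bound, all requested accuracies hold simultaneously with probability $0.99$, and we work on this event. Estimates of symmetric matrices are symmetrized.

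## B Proof of Theoretical Results

### B.1 Proof of Proposition 3.1

**Step 1: Derivatives of an observable ratio.** Let
$$
F(x)=\mathbb E[e^Y\mid X=x]=\frac{A(x)}{Z(x)},\qquad A=\int e^{\nu/2}(e^g+e^{2g})\,dG .
$$
The Leibniz and Faà di Bruno formulas give
$$
\nabla^nF=\sum_{\pi}\int c_\pi\bigotimes_{S\in\pi}a_S^{\otimes S}\ \prod_{S\in\pi}dG(\theta_S). \tag{2}
$$
Here $\pi$ runs over the partitions of $[n]$, and $a_S^{\otimes S}$ places $a_S$ in every slot of $S$. With $r=|\pi|$ and $g_S=g(x,\theta_S)$, the coefficient is
$$
c_\pi=\frac{(-1)^{r-1}(r-1)!}{Z^r}\Big(\prod_{S}e^{g_S}\Big)\Big[\sum_Se^{\nu_S/2}\big(1+2^{|S|}e^{g_S}\big)-rF\Big].
$$
Since $Z\ge1$, uniformly in the parameters,
$$
\|c_\pi\|_2\le2^{\max_S|S|}\,e^{C|\pi|^2}. \tag{3}
$$

Cauchy–Schwarz gives $\mathbb E[e^{2g}/Z]\ge(\mathbb Ee^g)^2/\mathbb EZ\ge1/C$. For $n=2k$, the one-block partition $\pi_1$ therefore has $\mathbb Ec_{\pi_1}\ge4^k/C-C$. The partition $\pi_2$ into the first and last $k$ slots has $|\mathbb Ec_{\pi_2}|\le C2^k$. Fix a constant $k_0\ge1$ such that
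$$
\inf\mathbb Ec_{\pi_1}\ge1+\sup|\mathbb Ec_{\pi_2}|\qquad\text{for all }k\ge k_0, \tag{4}
$$
where the infimum and supremum are over the parameters.

**Step 2: Constant degrees detect every slope direction.** For a constant $m_0$ chosen below, define $J\succeq0$ by $v^\top Jv=\|(\partial_vF)_{\le m_0}\|_2^2$. Equivalently,
$$
J=\sum_{l=1}^{m_0+1}l\,F_{[l]}F_{[l]}^\top,
$$
where $F_{[l]}=\mathbb E[e^YH_l(X)]$ is viewed as a $d\times d^{l-1}$ matrix. So $\operatorname{tr}J\le C$, and $J$ can be estimated at polynomial cost. We claim that, with $s=1/(4k_0)$,
$$
v^\top M_1v\le C(v^\top Jv)^s\qquad\text{for all unit }v. \tag{5}
$$

Put $n=2k_0$ and $\mu_j=\int|a^\top v|^jdG$. We may assume $\mu_2>0$. Lyapunov's inequality gives $\mu_i\mu_j\le\mu_{i+j}$. Differentiating $A=FZ$ gives
$$
\frac{\partial_v^nA-F\,\partial_v^nZ}{Z}=\sum_{j=1}^n\binom nj\,\partial_v^jF\ \frac{\partial_v^{n-j}Z}{Z}.
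$$
The left side equals $\int c_{\pi_1}(a^\top v)^ndG$, whose mean is at least $\mu_n$ by (4). Also $\|\partial_v^iZ/Z\|_2\le C\mu_i$. Hence
$$
\mu_n\le C\sum_{j=1}^n\|\partial_v^jF\|_2\,\mu_{n-j}\le C\mu_n\sum_{j=1}^n\frac{\|\partial_v^jF\|_2}{\mu_j},
$$
so $\|\partial_v^jF\|_2\ge\mu_j/C$ for some $1\le j\le n$.

By (2) and (3), $\mathbb E\|\nabla\partial_v^jF\|^2\le C\mu_j^2$. For a large constant $l$, it follows that $\|(\partial_v^jF)_{\le l}\|_2\ge\mu_j/C$. Take $m_0=l+n$. Since $(\partial_v^jF)_{\le l}=\partial_v^{j-1}[(\partial_vF)_{\le l+j-1}]$, we get $v^\top Jv\ge\mu_j^2/C$. Finally, $\mu_j\ge\mu_1^j\ge(\mu_2/B^2)^n$ and $\mu_2=v^\top M_1v$. This proves (5).

**Step 3: A recursive matrix inequality.** For a partition $\sigma$ of $[k]$, let $M_\sigma=\bigotimes_{S\in\sigma}M_{|S|}$, each factor acting on the slots in $S$. Let $\ell(\sigma)$ count the unordered pairs of elements in different blocks. Then
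$$
\sum_{S\in\sigma}|S|^2=k^2-2\ell(\sigma),\qquad \ell(\sigma)\ge k(|\sigma|-1)/2 . \tag{6}
$$
For a large constant $\gamma$, on which none of the constants $C$ in Steps 1–4 depends, define
$$
W_k=\sum_\sigma\exp\Big(-10\ell(\sigma)-\gamma\sum_{S\in\sigma}|S|^2\Big)M_\sigma,\qquad T_k=\mathbb E\nabla^{2k}F=\sqrt{(2k)!}\,\mathbb E[e^YH_{2k}(X)].
$$
Write $W_S$ for $W_{|S|}$ acting on the slots in $S$. We claim that for $k>k_0$,
$$
W_k\preceq\tfrac18W_{k-1}\otimes I, \tag{7}
$$
$$
W_k\preceq2e^{-\gamma k^2}T_k+2\sum_{\emptyset\ne S\subsetneq[k]}e^{-10|S||S^c|}\,W_S\otimes W_{S^c}. \tag{8}
$$

For (7), a partition $\sigma'$ of $[k-1]$ with $r$ blocks has $r+1$ extensions $\sigma$ to $[k]$. Each satisfies $M_\sigma\preceq B^2M_{\sigma'}\otimes I$. Passing to $\sigma$ increases $\ell$ by at least $r-1$ and $\sum|S|^2$ by at least $1$. As $(r+1)e^{-10(r-1)}\le2$, we obtain $W_k\preceq2B^2e^{-\gamma}W_{k-1}\otimes I$.

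For (8), expand $u^\top T_ku$ by (2). Let $\sigma,\sigma'$ be the restrictions of $\pi$ to the first and last $k$ slots, and put $\ell=\ell(\sigma)+\ell(\sigma')$. By Cauchy–Schwarz and the definition of $W_k$, the term of $\pi$ has absolute value at most
$$
\sup|\mathbb Ec_\pi|\,\sqrt{u^\top M_\sigma u\cdot u^\top M_{\sigma'}u}\ \le\ \sup|\mathbb Ec_\pi|\,e^{\gamma k^2-(\gamma-5)\ell}\,u^\top W_ku .
$$
Only $\pi_1$ and $\pi_2$ have $\ell=0$. Using (4), and the left-hand bound for $\pi_2$, they together contribute at least $u^\top M_ku$.

If $\ell\ge1$, then (6) gives $k\le2\ell$ and $k|\pi|\le k(|\sigma|+|\sigma'|)\le6\ell$. Thus $|\pi|^2\le12\ell$, and (3) gives $|\mathbb Ec_\pi|\le e^{C\ell}$. At most $(6\ell/k)^{2k}\le e^{12\ell}$ partitions have this value of $\ell$. Summing over $\ell\ge1$, with $\gamma$ large, yields
$$
e^{-\gamma k^2}M_k\preceq e^{-\gamma k^2}T_k+\tfrac12W_k .
$$
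Every term of $W_k$ other than $e^{-\gamma k^2}M_k$ appears, with the same weight, in $e^{-10|S||S^c|}W_S\otimes W_{S^c}$, where $S$ is one of its blocks. Adding these terms and rearranging proves (8).

**Step 4: Orders up to $k_0$.** Put $\delta=\eta^2e^{-\gamma K^2}$ and $q=2+2k_0/s$. We construct subspaces $\mathcal V_k\subset\mathcal V_{k-1}\otimes\mathbb R^d$ and matrices $U_k\succeq0$ with range in $\mathcal V_k$ such that
$$
W_k\preceq U_k+\delta I,\qquad\|U_k\|_{(q)}\le1. \tag{9}
$$

For $k\le k_0$, let $\mathcal V_k$ be the whole space. Put $t_*=\lceil\log_4(1/\delta)\rceil$, and compute $\widehat J$ with $\|\widehat J-J\|\le16^{-t_*/s}/2$. For $1\le t\le t_*$, let $E_t$ be the spectral projection of $\widehat J$ onto eigenvalues at least $16^{-t/s}$. Set $E_0=0$ and $E_{t_*+1}=I$.

Let $0\le t\le t_*$. Since $\operatorname{tr}J\le C$, the rank of $E_t$ is at most $C16^{t/s}$. By (5), unit vectors $v\in\ker E_t$ satisfy $v^\top M_1v\le C16^{-t}$. A tensor $u\in\ker E_t^{\otimes k}$ is an orthogonal sum of $k$ tensors, the $i$-th having its $i$-th slot in $\ker E_t$. Moreover, $M_\sigma$ is dominated by $B^{2k-2}$ times $M_1$ acting on any one slot. Hence
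$$
\|W_k^{1/2}u\|\le Ce^{-\gamma/2}4^{-t}\|u\| .
$$
Decomposing an arbitrary tensor along the nested projections $E_t^{\otimes k}$ and applying Cauchy–Schwarz gives
$$
W_k\preceq Ce^{-\gamma}\sum_{t=1}^{t_*+1}4^{-t}\big(E_t^{\otimes k}-E_{t-1}^{\otimes k}\big).
$$
Let $U_k$ be the right side without its last term. Our choice of $q$ gives $\sum_t4^{-tq}16^{tk/s}\le1$. So (9) holds for large $\gamma$.

**Step 5: Higher orders.** Let $k>k_0$, and let $Q$ project onto $\mathcal V_{k-1}\otimes\mathbb R^d$. On this space, estimate $e^{-\gamma k^2}QT_kQ$ by $\widehat T$ with Frobenius error at most $\delta/40$. With $\widehat T_+$ denoting the positive part, compute
$$
U'=4\widehat T_++4\sum_{\emptyset\ne S\subsetneq[k]}e^{-10|S||S^c|}\,Q(U_S\otimes U_{S^c})Q .
$$
After expanding $U_S$ and $U_{S^c}$ in eigenvectors, each entry reduces to inner products of tensor trains.

The weights $e^{-10|S||S^c|}$ sum to at most $2^ke^{-10(k-1)}<10^{-3}$. By (9) at lower orders, $W_S\otimes W_{S^c}\preceq U_S\otimes U_{S^c}+3\delta I$. By (7), $(I-Q)W_k(I-Q)\preceq\delta I/8$. Therefore (8) gives
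$$
W_k\preceq2QW_kQ+2(I-Q)W_k(I-Q)\preceq U'+\tfrac\delta2I .
$$
Schatten norms are multiplicative under tensor products, and $\|T_k\|_F\le C\sqrt{(2k)!}$. For large $\gamma$, it follows that $\|U'\|_{(q)}\le1$.

Obtain $U_k$ from $U'$ by deleting the eigenvalues below $\delta/2$, and let $\mathcal V_k$ be its range. Then (9) holds and $\dim\mathcal V_k\le(2/\delta)^q$. The total cost is polynomial in $d$, $2^K$ and $1/\delta$, as required.

Finally, for unit $u\perp\mathcal V_k$ and $|c|\le1$,
$$
\Big\langle u,\int c\,a^{\otimes k}dG\Big\rangle^2\le u^\top M_ku\le e^{\gamma k^2}u^\top W_ku\le\eta^2 .
$$
So the projections onto the $\mathcal V_k$ form a $(K,\eta)$-sketch. ∎

### B.2 Proof of Proposition 3.2

We first replace the gate by a polynomial of low degree.

**Lemma B.1.** *Suppose the common variance $\nu$ is known, and let $\zeta\in(0,1/2)$. There is a polynomial $P$ of degree at most $C\sqrt{\log(1/\zeta)}$ with $P\ge1$ and $|P^{(k)}(t)|\le e^{|t|/2}$ for all $k\ge0$. There is also a randomized function $R$ of $Y$, computable in time $C/\zeta$, with $|R|\le\zeta^{-C}e^{-Y/2}$ and*
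$$
\big\|\mathbb E[R\mid X]-Z^\circ/Z\big\|_2\le C\zeta,\qquad\text{where } Z^\circ=\int P(g)\,dG .
$$

*Proof.* With $\omega_l=\pi(2l-1)$, we have
$$
1+e^t=2e^{t/2}\cosh(t/2),\qquad\cosh(t/2)=\prod_{l\ge1}(1+t^2/\omega_l^2).
$$
Let $P$ be the product of the first $m=1+\lceil\sqrt{\log(2/\zeta)}\rceil$ factors. Its Taylor coefficients are nonnegative and at most those of $\cosh(t/2)$. This gives the stated bounds on $P$.

Let $\xi=\sum_{l=m+1}^{m+\lceil1/\zeta\rceil}L_l/\omega_l$, where the $L_l$ are independent standard Laplace variables. Its characteristic function is $\prod(1+t^2/\omega_l^2)^{-1}$, taken over the same range. Since $\sum_{l>n}\omega_l^{-2}\le1/(\pi^2n)$,
$$
\Big|\mathbb E\cos(\xi t)-\frac{P(t)}{\cosh(t/2)}\Big|\le\zeta t^2,\qquad \mathbb Ee^{\pm m\xi}=\prod(1-m^2/\omega_l^2)^{-1}\le e^m .
$$
In particular, $\mathbb P(|\xi|>m)\le2e^{m-m^2}\le\zeta$. Define
$$
R=\tfrac12\,\mathbf 1\{|\xi|\le m\}\operatorname{Re}\exp(wY-\nu w^2/2),\qquad w=\mathrm i\xi-\tfrac12 .
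$$
Then $|R|\le e^{\nu m^2/2-Y/2}\le\zeta^{-C}e^{-Y/2}$. If $Y\sim\mathcal N(t,\nu)$, then
$$
(1+e^t)\,\mathbb ER=\cosh(t/2)\,\mathbb E[\mathbf 1\{|\xi|\le m\}\cos(\xi t)].
$$
This differs from $P(t)$ by at most $\zeta(1+t^2)\cosh(t/2)$. Set $t=g$, integrate over $G$, and divide by $Z\ge1$. ∎

**Step 1: Setup.** Steps 4 and 5 will produce constants $C_1\ge2$ and $k_1$ that depend only on $B$. Let $\delta_*$ be the largest power of $1/2$ not exceeding $\eta C_1^{-K}$. For $k\ge1$,
$$
Z_{[k]}=\frac1{\sqrt{k!}}\int e^{b+\|a\|^2/2}a^{\otimes k}dG . \tag{10}
$$
By hypercontractivity, we can therefore choose $K'$ with $\max(K,k_1)\le K'\le C\log(1/\delta_*)$ and $\|Z-Z_{\le K'}\|_4\le\delta_*/4$.

Apply Lemma B.1 with $\zeta=\delta_*^33^{-K'}/C$ for a large $C$. Put $\rho=Z^\circ/Z$. Since $1/Z\le\rho\le\int e^{|g|/2}dG$, every fixed moment of $\rho$ and of $1/\rho$ is at most $C$.

Use Proposition 3.1 to compute a $(\deg P,\zeta)$-sketch. Because $(\deg P)^2\le C\log(1/\zeta)$, this costs $(d/\zeta)^C$, which is within the budget. Let $\phi^\circ\in\mathbb R^{D}$ be its feature map. We have $Z^\circ_{[k]}=\int\mathbb E[P^{(k)}(g)]\,a^{\otimes k}dG/\sqrt{k!}$. So some unknown vector $c^\circ$ satisfies
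$$
\|c^\circ\|\le C,\qquad\|\langle c^\circ,\phi^\circ\rangle-Z^\circ\|_2\le C\zeta . \tag{11}
$$

We now run rounds $\delta=1/2,1/4,\dots,\delta_*$. Round $\delta$ starts with a feature map $\phi$ of degree at most $K'$ for which
$$
\|\langle c,\phi\rangle-Z\|_4\le\delta\quad\text{for some }c\text{ with }\|c\|\le\|Z\|_2 . \tag{12}
$$
For large $k_1$, the full set of Hermite features of degree at most $k_1$ satisfies this at $\delta=1/2$.

**Step 2: A $D$-dimensional space of candidates for $Z$.** Put
$$
\Sigma=\mathbb E[\rho\,\phi\phi^\top]+\delta^2I,\qquad\Gamma=\mathbb E[\phi\,\phi^{\circ\top}],
$$
and note that $\|\Gamma\|\le1$. Since $\rho Z=Z^\circ$, the vector $c'=\Sigma^{-1}\mathbb E[\phi Z^\circ]$ minimizes
$$
\mathbb E[\rho\,(\langle c,\phi\rangle-Z)^2]+\delta^2\|c\|^2 .
$$
By (12), the minimum is at most $C\delta^2$. Hence $\|c'\|\le C$. Hölder's inequality with $\|\rho^{-1/2}\|_6\le C$ also gives $\|\langle c',\phi\rangle-Z\|_{3/2}\le C\delta$.

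By Lemma B.1 and hypercontractivity, replacing $\rho$ by $R$ changes $\Sigma$ by at most $C\zeta3^{K'}\le\delta^3/2$ in operator norm. So we can compute estimates $\widehat\Sigma$ and $\widehat\Gamma$ with operator errors at most $\delta^3$. Let $\Lambda=\widehat\Sigma^{-1}\widehat\Gamma$. Then $\|\widehat\Sigma^{-1}\|\le2\delta^{-2}$, and
$$
\Lambda c^\circ-c'=\widehat\Sigma^{-1}\Big[(\widehat\Gamma-\Gamma)c^\circ+\mathbb E\big[\phi\,(\langle c^\circ,\phi^\circ\rangle-Z^\circ)\big]+(\Sigma-\widehat\Sigma)c'\Big].
$$
By (11), this has norm at most $C\delta$. Thus the known functions $\psi=\Lambda^\top\phi\in\mathbb R^D$ satisfy
$$
\|\psi_i\|_2\le4\delta^{-2},\qquad\|\langle c^\circ,\psi\rangle-Z\|_{3/2}\le C\delta . \tag{13}
$$

**Step 3: Spectral step.** For $1\le k\le K'$, put $\lambda=\sqrt k$ and
$$
\mathcal T_k(h)=e^{B\lambda}k^{-k}\sqrt{(2k)!}\ \mathbb E[h(X)e^{\lambda Y}H_{2k}(X)] .
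$$
Test against a unit tensor and apply Hölder's inequality with exponents $3/2,6,6$. This gives $\|\mathcal T_k(h)\|_F\le C^k\|h\|_{3/2}$.

For $h=Z$, the denominator of (1) cancels:
$$
Z\,\mathbb E[e^{\lambda Y}\mid X]=e^{\lambda^2\nu/2}\int\big(e^{\lambda g}+e^{(\lambda+1)g}\big)dG .
$$
Differentiating $2k$ times and using $\mathbb Ee^{\lambda g}\ge e^{-B\lambda}$ shows that $\mathcal T_k(Z)\succeq M_k$.

Start afresh from $\mathcal V_0=\mathbb R$. Given $\mathcal V_{k-1}$, let $Q_k$ project onto $\mathcal V_{k-1}\otimes\mathbb R^d$. On this space, for each $i\le D$, estimate $Q_k\mathcal T_k(\psi_i)Q_k$ by $\widehat T_{k,i}$ with Frobenius error at most $\delta/D$. Let $\mathcal V_k$ be the span of all eigenvectors of these $D$ matrices whose eigenvalues exceed $\delta^2/D$ in absolute value. By (13),
$$
\dim\mathcal V_k\le C^kD^3\delta^{-8}. \tag{14}
$$

Let $P_k$ project onto $\mathcal V_k$, and put $\Delta_k=Q_k-P_k$ and $\widetilde M_k=\Delta_kM_k\Delta_k$. The matrix $\widehat T=\sum_ic^\circ_i\widehat T_{k,i}$, used only in the analysis, satisfies
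$$
\|\Delta_k\widehat T\Delta_k\|\le C\delta^2,\qquad\|\widehat T-Q_k\mathcal T_k(Z)Q_k\|_F\le C^k\delta .
$$
Since $\widetilde M_k\succeq0$ has trace at most $B^{2k}$,
$$
\|\widetilde M_k\|_F^2=\langle\widetilde M_k,M_k\rangle\le\langle\widetilde M_k,\mathcal T_k(Z)\rangle\le C^k\delta^2+C^k\delta\|\widetilde M_k\|_F .
$$
Therefore
$$
\|\widetilde M_k\|_F\le C^k\delta. \tag{15}
$$

**Step 4: A sketch with error linear in $\delta$.** For the projections $P_k$ alone, (15) would give an error of order $\sqrt\delta$, which is too large to iterate. We therefore let a tensor leave the chain of subspaces once and restart. Telescoping gives the orthogonal decomposition $I=P_k+\sum_{j=1}^k\Delta_j\otimes I$. Define the projection
$$
\Pi_k=P_k+\sum_{j=1}^k\Delta_j\otimes P_{k-j},\qquad\text{so that}\qquad I-\Pi_k=\sum_{j,l\ge1,\ j+l\le k}\Delta_j\otimes\Delta_l\otimes I .
$$
Let $\kappa_j(\theta,\theta')=\langle\Delta_ja^{\otimes j},a'^{\otimes j}\rangle$. Then $\iint\kappa_j^2\,dG\,dG=\|\widetilde M_j\|_F^2$. For $|c|\le1$,
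$$
\Big\|(\Delta_j\otimes\Delta_l\otimes I)\int c\,a^{\otimes k}dG\Big\|^2\le B^{2k}\iint|\kappa_j\kappa_l|\,dG\,dG\le B^{2k}\|\widetilde M_j\|_F\|\widetilde M_l\|_F .
$$
By (15), there is $C_1\ge2$, depending only on $B$, such that
$$
\Big\|(I-\Pi_k)\int c\,a^{\otimes k}dG\Big\|\le C_1^k\delta\qquad(k\le K'). \tag{16}
$$

**Step 5: Halving the error.** Replace $\Pi_k$ by the identity for $k\le k_1$. By (10), (16) and hypercontractivity,
$$
\Big\|Z-\sum_{k\le K'}\langle\Pi_kZ_{[k]},H_k\rangle\Big\|_4\le C\delta\sum_{k>k_1}\frac{(\sqrt3\,C_1)^k}{\sqrt{k!}}+\frac{\delta_*}4 .
$$
Neither $C$ nor $C_1$ here depends on $k_1$. For a large constant $k_1$, the right side is at most $\delta/2$. So the feature map of the $\Pi_k$ satisfies (12) for the next round.

The bound (14) does not involve the dimension of the previous feature map, so every round stays within the budget. In the last round, $C_1^K\delta_*\le\eta$, and (16) gives the required sketch. ∎

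### B.3 Proof of Theorem 3.3

It suffices to obtain error $C\epsilon$ and then rescale $\epsilon$.

**Step 1: Binning.** Choose $T=C\log(1/\epsilon)$ with $\mathbb P(|Y|>T)\le\epsilon$. Divide $[-T,T]$ into intervals of length at most $\epsilon$, and treat its complement as one more bin. There are $L\le C\epsilon^{-2}$ bins. Let $\mathbf p(x)\in\mathbb R^L$ be their conditional probabilities.

Turn a probability vector into a density by spreading each mass uniformly over its bin, placing the outer mass on $[T,T+1]$. Since $\int|\partial_yp_G(y\mid x)|\,dy\le C$, the density obtained from $\mathbf p$ has error at most $C\epsilon$. It remains to estimate $\mathbf p$ in mean $\ell_1$ distance.

**Step 2: Approximating the numerator.** Put $\mathbf w=Z\mathbf p$ and $\tau=\epsilon^2/L$. For a bin $\mathcal I$, the identity $e^tf(y\mid t,\nu)=e^{y+\nu/2}f(y+\nu\mid t,\nu)$ gives
$$
(1+e^t)\int_{\mathcal I}f(y\mid t,\nu)\,dy=\int\chi(y)f(y\mid t,\nu)\,dy,\qquad\chi(y)=\mathbf 1_{\mathcal I}(y)+e^{y-\nu/2}\mathbf 1_{\mathcal I}(y-\nu).
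$$
So the $k$-th Hermite coefficient of this coordinate of $\mathbf w$ is $\int c_k(\theta)a^{\otimes k}dG$, where
$$
c_k=\frac1{\sqrt{k!}}\,\partial_b^k\int\chi(y)f(y\mid b,\|a\|^2+\nu)\,dy .
$$
Cauchy–Schwarz gives $|c_k|\le C(\|a\|^2+\nu)^{-k/2}$. In particular, $|c_k|\le CB^{k/2}$, and the Hermite coefficient has norm at most $C(1+B^{-3})^{-k/2}$.

Choose $K\le C\log(1/\epsilon)$ so that the tail beyond degree $K$ has norm at most $\tau/(2\sqrt L)$ in each coordinate. Then choose $\eta\ge\epsilon^{C}$ so small that projecting with a $(K,\eta)$-sketch adds at most the same error. The feature map $\phi$ of such a sketch admits a matrix $\Xi_*$ with
$$
\mathbb E\|\Xi_*\phi-\mathbf w\|\le\tau,\qquad\|\Xi_*\|_F^2\le CL . \tag{17}
$$

For part (b), Proposition 3.1 supplies this sketch at the stated cost.

For part (a), let $n$ be the cost bound in Proposition 3.2. Run that algorithm for every variance in a grid of spacing $1/(Cn)$ in $[1/B,B]$, discarding runs that fail to finish within the bound. The gate does not involve the variance. So replacing the true variance by the nearest grid value changes the law of $n$ samples by at most $0.01$ in total variation. It does not change which projections form a sketch. Hence that run succeeds with probability at least $0.98$, and the concatenation of all the feature maps satisfies (17).

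Let $D$ now denote the total number of features. Replace $\phi$ by the average of its unbiased estimates from Appendix A over $n'$ fixed random vectors $z$. The expected squared change is at most $2^KD/n'$. For $n'$ within the budget, with probability $0.99$, the resulting computable map $\widehat\phi$ satisfies
$$
\mathbb E\|\Xi_*\widehat\phi-\mathbf w\|\le2\tau,\qquad\mathbb E\|\widehat\phi\|^2\le4D .
$$

**Step 3: Fitting.** The convex set $\mathcal K=\{v\in\mathbb R^L:v\ge0,\ \sum_jv_j\ge1\}$ contains every $\mathbf w(x)$. Euclidean projection onto it can be computed by sorting.

Start from $\Xi_1=0$. Given a fresh sample $(X,Y)$, let $v=\Xi_t\widehat\phi(X)$, and let $\bar v$ be its projection onto $\mathcal K$. Let $\Pi$ project onto $\bar v^\perp$, and let $e_Y$ be the indicator vector of the bin of $Y$. Put $\mathbf n=(v-\bar v)/\|v-\bar v\|$, with $\mathbf n=0$ if $v=\bar v$. Update
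$$
\Xi_{t+1}=\Xi_t+\alpha\,\mathbf d\,\widehat\phi(X)^\top,\qquad\mathbf d=\Pi e_Y-\mathbf n,\qquad\alpha=\tau/D .
$$

We have $\|\mathbf d\|\le2$ and $\Pi\bar v=0$. The projection property gives $\langle\mathbf n,\mathbf w-\bar v\rangle\le0$. Conditionally on $X$ and $\Xi_t$, therefore,
$$
\mathbb E\langle\mathbf d,\mathbf w-v\rangle\ge Z\|\Pi\mathbf p\|^2+\langle\Pi\mathbf p,\bar v-v\rangle+\|v-\bar v\|\ge\|\Pi\mathbf p\|^2 .
$$
Expanding the square gives
$$
\mathbb E\|\Xi_{t+1}-\Xi_*\|_F^2\le\mathbb E\|\Xi_t-\Xi_*\|_F^2-2\alpha\big(\mathbb E\|\Pi\mathbf p\|^2-4\tau\big)+16\alpha^2D .
$$
Sum over $\lceil CLD/\tau^2\rceil$ steps. A uniformly chosen iterate then satisfies $\mathbb E\|\Pi\mathbf p\|^2\le13\tau$.

For this iterate, output $\widehat{\mathbf p}(x)=\bar v(x)/\sum_j\bar v_j(x)$. We can write $\mathbf p=c\,\widehat{\mathbf p}+\Pi\mathbf p$ for a scalar $c$. Summing coordinates gives $|1-c|\le\|\Pi\mathbf p\|_{\ell_1}$. Hence
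$$
\mathbb E\|\mathbf p-\widehat{\mathbf p}\|_{\ell_1}\le2\sqrt L\ \mathbb E\|\Pi\mathbf p\|\le8\epsilon .
$$
Markov's inequality completes the proof. ∎

### B.4 Proof of Theorem 3.4

**Part (a).** Write $N=2k$. For $0\le j<N$, let $u_j\in\mathbb R^2$ be the unit vector at angle $\pi j/k$. Let $U$ be a $2\times d$ matrix with orthonormal rows. Take router vectors $U^\top u_j$, zero router biases, and constant experts $(-1)^j$. The resulting member of $\mathcal S_N$ is
$$
p_U(y\mid x)=\frac{1+h(Ux)}2f_+(y)+\frac{1-h(Ux)}2f_-(y),\qquad h(z)=\frac{\sum_j(-1)^je^{u_j^\top z}}{\sum_je^{u_j^\top z}},
$$
where $f_\pm=f(\cdot\mid\pm1,1)$. Distinct exponentials are linearly independent, so $h\ne0$.

For Top-1 competition, take slopes $\eta U^\top u_j$ and variances alternating between $1$ and $2$. As $\eta\downarrow0$, the law of $(X,Y)$ converges in total variation, uniformly in $U$, to a law $p_U$ of the same form. In that limit, $h(z)=(-1)^{\arg\max_ju_j^\top z}$, and $f_\pm$ are the two centered Gaussians. Choose $\eta$ so that the distance is at most $d^{-k/8}/2$.

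In both cases $|h|\le1$, and rotation by $\pi/k$ changes the sign of $h$. A polynomial of degree less than $k$ has only angular frequencies less than $k$ in absolute value, so it is orthogonal to $h$. Writing $h_U(x)=h(Ux)$, we obtain
$$
|\mathbb E[h_Uh_{U'}]|=\Big|\sum_{l\ge k}\big\langle h_{[l]},(UU'^\top)^{\otimes l}h_{[l]}\big\rangle\Big|\le\|UU'^\top\|^k .
$$
For independent uniform $U,U'$, concentration on the sphere gives $\mathbb P(\|UU'^\top\|>d^{-1/4})\le8e^{-\sqrt d/8}$. For large $d$, there is therefore a family $\mathcal U$ of at least $e^{\sqrt d/20}$ matrices with $|\mathbb E[h_Uh_{U'}]|\le d^{-k/4}$ for all distinct members.

Put $\tau=\frac32d^{-k/8}$. Suppose that $|t(x)|\le1$ and that $r$ members of $\mathcal U$ satisfy $|\mathbb E[h_Ut]|\ge\tau$. Applying Cauchy–Schwarz to their signed sum gives $r^2\tau^2\le r+r^2d^{-k/4}$. Hence
$$
r\le2/\tau^2 . \tag{18}
$$

Let $\mathbb E_0$ denote expectation when $h$ is replaced by $0$. For each query $\varphi$, we have $\mathbb E_{p_U}\varphi-\mathbb E_0\varphi=\mathbb E[h_Ut]$ for some $|t|\le1$ that does not depend on $U$. By (18), $\mathbb E_0\varphi$ is a valid answer for all but $2/\tau^2$ of the instances. This includes the Top-1 case, since $\tau+d^{-k/8}/2=2d^{-N/16}$.

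Next, let $\omega=(f_+-f_-)/(f_++f_-)$, so that $\int\omega f_\pm=\pm\kappa$ for some $\kappa>0$. Set $\epsilon_N=\kappa\|h\|_2^2/4$, taking the smaller of its values in the two cases. For an output $\widehat p$, let $t(x)=\int\omega(y)\widehat p(y\mid x)\,dy$. If $\widehat p$ has error at most $\epsilon_N$ on instance $U$, then for large $d$,
$$
\mathbb E[h_Ut]\ge\kappa\|h\|_2^2-2\epsilon_N-d^{-k/8}\ge\tau .
$$
So any one output is accurate on at most $2/\tau^2$ instances.

Let the oracle answer $\mathbb E_0\varphi$ whenever this is valid. For each value of its random seed, an algorithm making $n$ queries succeeds on at most $2(n+1)/\tau^2$ instances. Averaging over the seed and over $\mathcal U$ gives $n\ge e^{\sqrt d/30}$ for large $d$.

**Part (b).** Given a parity sample $z$ with label $s$, draw each $X_i$ independently from the density $(1+z_i\tanh(x/\sqrt k))f(x\mid0,1)$. Then draw $Y\sim\mathcal N(s,1)$.

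Marginally, $X\sim\mathcal N(0,I_d)$. Given $X=x$, the bits $z_i$ are independent, with probabilities proportional to $e^{z_ix_i/\sqrt k}$. The noise bit $z_0\in\{\pm1\}$ has probabilities proportional to $e^{z_0(\log3)/2}$. Thus $Y\mid X$ belongs to $\mathcal S_{2^{k+1}}$. It has one expert for each $(z_0,z_S)$, with mean $z_0\prod_{i\in S}z_i$ and logit $\sum_{i\in S}z_ix_i/\sqrt k+z_0(\log3)/2$.

The function $t(x)=\mathbb E[\operatorname{sign}Y\mid X=x]$ is a positive absolute constant times $\prod_{i\in S}\tanh(x_i/\sqrt k)$. So $\mu=\mathbb E|t|$ depends only on $k$. Learn the density to error $\mu/16$, and let $\widehat t$ be the corresponding conditional mean of $\operatorname{sign}Y$. Then $\mathbb E|\widehat t-t|\le\mu/8$.

Let $X^{(i)}$ be $X$ with its $i$-th coordinate negated. The quantity $\mathbb E|\widehat t(X)-\widehat t(X^{(i)})|$ is at most $\mu/4$ if $i\notin S$, and at least $7\mu/4$ if $i\in S$. Estimating it with $O_k(\log d)$ draws from $\widehat p$ for each $i$ identifies $S$ with probability greater than $1/2$. The total time is $O_k(d^{c+1}\log d)$, and repetition raises the success probability. ∎

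## References

[1] N. V. Nguyen, H. Nguyen, Q. Pham, V. Nguyen, S. Ramasamy, N. Ho. CompeteSMoE – Statistically guaranteed mixture of experts training via competition. arXiv:2505.13380, 2025.

[2] Q. Pham et al. CompeteSMoE – Effective training of sparse mixture of experts via competition. arXiv:2402.02526, 2024.

[3] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[4] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

[5] H. Nguyen, T. Nguyen, N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*, 2023.

[6] H. Nguyen, D. Le, A. Rinaldo, N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

[7] A. Makkuva, S. Oh, S. Kannan, P. Viswanath. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. *ICML*, 2019.

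[8] F. Liao, A. Kyrillidis. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. *AISTATS*, 2026.

[9] A. Candocia, A. Varma, M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.

[10] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[11] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[12] Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[13] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. *STOC*, 2023.

[14] F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228, 2026.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

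[16] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.

[17] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

[18] I. J. Schoenberg. On Pólya frequency functions I. *Journal d'Analyse Mathématique*, 1951.

[19] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[20] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.
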